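# Embedded Trees: Short Proofs of Convergence and Finite Termination

Claude

*Autonomous unpublished manuscript*

***Abstract*—The embedded trees method of Sudderth, Wainwright, and Willsky estimates a Gaussian process on a graph with cycles through exact computations on trees. Its central guarantee is that conjugate gradient, preconditioned by a tree whose cutting matrix has rank $m$, finds the conditional mean within $m+1$ iterations. We prove this directly from the recursion that defines the algorithm, by a short induction that uses no eigenvalues, polynomials, Krylov subspaces, or optimality properties. We also derive the same authors' convergence criterion for two alternating trees from a single telescoping identity. The identity further shows that when two of their three conditions hold, the third is necessary as well as sufficient.**

***Index Terms*—Conjugate gradient, embedded trees, Gaussian graphical models, matrix splittings, tree-based preconditioners.**

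## I. Introduction

Estimation in a Gaussian graphical model amounts to solving a positive definite linear system whose sparsity pattern is a graph. For trees, the cost is linear in the number of nodes. For graphs with cycles, Sudderth, Wainwright, and Willsky [1] proposed cutting edges until a tree remains, and then using the tree solver either in a Richardson iteration or as a preconditioner for the conjugate gradient (CG) method.

Of the five theorems in [1], the first three are drawn from earlier literature. We take the main result to be the finite termination theorem [1, Th. 5], which yields that paper's bounds on the cost of exact means and error variances. The remaining one [1, Th. 4] is a convergence criterion for the iteration that alternates between two trees. In this paper, we prove both in full, using only elementary linear algebra.

### A. Existing Proofs

The proof of finite termination in [1] counts the eigenvalues of the preconditioned matrix, builds a polynomial vanishing on them, and cites the polynomial error bound for CG. The simplest earlier proof known to us is that of Golub and Van Loan [3, Sec. 10.2], who observe that a rank $m$ perturbation of the identity has Krylov subspaces of dimension at most $m+1$.

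Both arguments leave most of the work to the general theory of CG. That theory is commonly established by an induction that carries span identities, orthogonality of residuals, and conjugacy of directions together [4, Lect. 38], [5, Sec. 5.1]. A change of variables then transfers it to the preconditioned method.

For the two-tree criterion, [1] refers to the thesis [2, App. C.4]. We have not seen that appendix and make no comparison with it. The shortest other route known to us identifies the iteration with a Peaceman–Rachford scheme having a matrix shift [6], [7], as explained in Section III-B. Related results on alternating splittings [8] and walk-summable models [9] use different hypotheses.

### B. Outline of Contributions

Section II defines the algorithms. Section III proves the two-tree criterion and a converse. The identity used there is of the type that Kellogg [10] and Lions and Mercier [11] applied to alternating direction methods. Writing it for the differences of successive iterates removes the need for matrix square roots, similarity transformations, and operator norms.

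Section IV proves finite termination. The dimension count is that of [3], and the formula for a search direction as a sum of scaled residuals goes back to Hestenes and Stiefel [12] (see also [13]). The simplification is that, with this scaling, every inner product between a direction and a residual is zero or one. Orthogonality of the residuals then propagates by itself, and no further theory of CG is needed.

## II. Estimation Using Embedded Trees

The conditional mean $\widehat x$ solves

$$J\widehat x=b, \tag{1}$$

where $J\succ0$ is the inverse error covariance and $b$ is the normalized observation vector (written $\widehat J$ and $\bar y$ in [1]). A *cutting matrix* is a symmetric matrix $K$ for which $M=J+K$ is tree-structured. The tree structure affects only the cost of applying $M^{-1}$, so below $K$ may be any real symmetric matrix.

For an iterate $x_n$, the residual is $r_n\triangleq b-Jx_n$. We abbreviate $v^TAv$ by $A[v]$, and assume exact arithmetic.

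### A. Two-Tree Richardson Iteration

Given cutting matrices $K_1,K_2$, set $K_{n+2}=K_n$ and $M_n=J+K_n$. When $M_1,M_2$ are nonsingular, the embedded trees iteration is

$$M_nx_n=K_nx_{n-1}+b,\qquad n\ge1. \tag{2}$$

Subtracting $M_n\widehat x=K_n\widehat x+b$ gives

$$x_{2k}-\widehat x=S^k(x_0-\widehat x),\qquad S\triangleq M_2^{-1}K_2M_1^{-1}K_1 .$$

Thus $x_n\to\widehat x$ for every $x_0$ if and only if the spectral radius satisfies $\rho(S)<1$.

### B. Preconditioned Conjugate Gradient

Let $M=J+K$ be nonsingular, and write

$$\langle u,v\rangle\triangleq u^TM^{-1}v,\qquad \tau_n\triangleq\langle r_n,r_n\rangle .$$

Starting from any $x_0$, with $p_0=M^{-1}r_0$, preconditioned CG [3, Sec. 10.3] is the recursion

$$x_{n+1}=x_n+\frac{\tau_n}{J[p_n]}\,p_n,\qquad p_{n+1}=M^{-1}r_{n+1}+\frac{\tau_{n+1}}{\tau_n}\,p_n. \tag{3}$$

It halts at the first $n$ with $\tau_n=0$. In the standard setting $M\succ0$, this means that $r_n=0$ and $x_n=\widehat x$. If $M$ is indefinite, it may instead halt with $r_n\ne0$, which is called a *breakdown*.

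## III. Convergence of the Two-Tree Iteration

### A. Convergence Criterion

The following theorem is [1, Th. 4].

**Theorem 1:** Suppose that

$$J+K_1+K_2\succ0,\qquad J+K_1-K_2\succ0,\qquad J-K_1+K_2\succ0 .$$

Then the iteration (2) is well defined, and $\rho(S)<1$.

*Proof:* Let $Q\triangleq J+K_1+K_2$ and $D_n\triangleq Q-2K_n$. The hypotheses say that $Q,D_1,D_2\succ0$. In particular, $M_{n+1}=Q-K_n=(Q+D_n)/2$ is nonsingular.

Let $u_n\triangleq x_n-x_{n-1}$ and $v_n\triangleq u_n+u_{n+1}$. Steps $n$ and $n+1$ of (2) give two expressions for the same residual:

$$r_n=K_nu_n=(Q-K_n)u_{n+1},\qquad\text{so that}\qquad Qu_{n+1}=K_nv_n. \tag{4}$$

Hence $Q(u_n-u_{n+1})=Qv_n-2Qu_{n+1}=D_nv_n$. Multiplying by $v_n^T$, we obtain

$$Q[u_n]-Q[u_{n+1}]=D_n[v_n]. \tag{5}$$

Summing over $n$ shows that $\sum_{n\ge1}D_n[v_n]\le Q[u_1]$, so $v_n\to0$. By (4), $u_n\to0$, and then $r_n\to0$. Therefore $x_n\to\widehat x$ for every $x_0$. □

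The derivation of (5) did not use positivity, so the identity can also be read in the other direction.

**Proposition 1:** Suppose that $M_1,M_2$ are nonsingular and $J\pm(K_1-K_2)\succ0$. Then $\rho(S)<1$ if and only if $J+K_1+K_2\succ0$.

*Proof:* Sufficiency is Theorem 1. If $\rho(S)<1$, then $u_n\to0$, and (5) gives

$$Q[u_1]=\sum_{n\ge1}D_n[v_n]\ge0 .$$

If the sum is zero, then $u_{n+1}=-u_n$ for all $n$, which together with $u_n\to0$ forces $u_1=0$. As $x_0$ varies, $u_1=M_1^{-1}(b-Jx_0)$ takes every value. Thus $Q\succ0$. □

For $K_1=K_2=K$, we have $D_1=D_2=J$ and $S=(M^{-1}K)^2$. Proposition 1 then reduces to the classical single-tree criterion [1, Th. 2]: $\rho(M^{-1}K)<1$ if and only if $J+2K\succ0$. Obtaining a converse from a decreasing quadratic form is familiar from the Ostrowski–Reich theorem [6, Ch. 3].

### B. Relation to Alternating Direction Methods

Put $\Sigma=Q/2$, $A_1=D_2/2$, and $A_2=D_1/2$. Then $J=A_1+A_2$, and

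$$M_1=\Sigma+A_1,\quad K_1=\Sigma-A_2,\qquad M_2=\Sigma+A_2,\quad K_2=\Sigma-A_1 .$$

So (2) is a Peaceman–Rachford iteration with shift $\Sigma$, and Theorem 1 also follows from the known analysis of that method [6, Ch. 7], [7, Sec. 3]. That analysis rescales by $\Sigma^{-1/2}$, rearranges the iteration matrix into two Cayley transforms, and bounds the norm of each. Identity (5) expresses the same contraction without these steps. It also remains valid when $\Sigma$ is indefinite, which is what Proposition 1 requires.

## IV. Finite Termination With Tree-Structured Preconditioners

### A. Conditional Means

The following theorem is [1, Th. 5], with the case of an indefinite preconditioner made explicit.

**Theorem 2:** Let $K$ be symmetric of rank $m$, and let $x_0$ be arbitrary. If $M=J+K\succ0$, the recursion (3) reaches $\widehat x$ in at most $m+1$ iterations. If $M$ is only nonsingular, the same holds unless a breakdown occurs at some index $n\le m$.

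*Proof:* Let $\mathcal U\triangleq\operatorname{span}\{r_0\}+\operatorname{range}K$, whose dimension $q$ is at most $m+1$. Until the recursion halts, set $s_n\triangleq p_n/\tau_n$ and $\sigma_n\triangleq J[s_n]$, with $s_{-1}=0$. Then (3) reads $s_n=s_{n-1}+M^{-1}r_n/\tau_n$ and $x_{n+1}=x_n+s_n/\sigma_n$, so that

$$s_n=\sum_{j=0}^n\frac{M^{-1}r_j}{\tau_j},\qquad Js_n=\sigma_n(r_n-r_{n+1}). \tag{6}$$

We claim that the residuals lie in $\mathcal U$ and are pairwise orthogonal under $\langle\cdot,\cdot\rangle$. This is clear for $r_0$ alone. Suppose that it holds for $r_0,\dots,r_n$, and that $\tau_0,\dots,\tau_n\ne0$. For $0\le i,j\le n$, the sum in (6) gives

$$s_i^Tr_j=\begin{cases}1,& j\le i,\\ 0,& j>i.\end{cases} \tag{7}$$

In particular $s_n\ne0$, so $\sigma_n>0$ and $r_{n+1}$ is defined. For $i<n$, (6) and (7) give

$$s_i^TJs_n=\sigma_i(r_i-r_{i+1})^Ts_n=\sigma_i(1-1)=0 .$$

Consequently, for all $i\le n$,

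$$s_i^Tr_{n+1}=s_i^Tr_n-\frac{s_i^TJs_n}{\sigma_n}=0,$$

because both terms are zero when $i<n$ and both are one when $i=n$. Hence

$$\langle r_i,r_{n+1}\rangle=\tau_i(s_i-s_{i-1})^Tr_{n+1}=0 .$$

Moreover, $Js_n=\sum_{j\le n}r_j/\tau_j-Ks_n\in\mathcal U$, so $r_{n+1}\in\mathcal U$. This proves the claim.

If the recursion halts at some $n<q$, it has either reached $\widehat x$ or broken down, and the latter is impossible when $M\succ0$. Otherwise $r_0,\dots,r_{q-1}$ are orthogonal with $\langle r_i,r_i\rangle\neq0$, so they form a basis of $\mathcal U$. The coordinates of $r_q$ in this basis are $\langle r_i,r_q\rangle/\tau_i=0$. Thus $r_q=0$ and $x_q=\widehat x$. □

The statement in [1] does not mention breakdown, but it must be excluded when $M$ is indefinite. For example, take

$$J=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad M=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad r_0=\begin{bmatrix}1\\1\end{bmatrix}.$$

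Here $\tau_0=0$, so (3) would give $x_1=x_0$ and leave $p_1$ undefined.

### B. Error Variances

The proof above bounds the number of iterations by $\dim\mathcal U$, which equals $m$ whenever $r_0\in\operatorname{range}K$. This applies to the error variance computation of [1].

Write $K=\sum_{i=1}^m\omega_iw_iw_i^T$, where the $w_i$ form a basis of $\operatorname{range}K$. Multiplying $MJ^{-1}=I+KJ^{-1}$ by $M^{-1}$ recovers the formula [1, (28)]:

$$J^{-1}=M^{-1}+\sum_{i=1}^m\omega_i\,(M^{-1}w_i)(J^{-1}w_i)^T. \tag{8}$$

When $M\succ0$, running (3) with $b=w_i$ and $x_0=0$ produces $J^{-1}w_i$ within $m$ iterations. The exact error variances, which are the diagonal blocks of (8), therefore require only computations on the tree and at most $m^2$ CG iterations in total.

## V. Discussion

We have derived both convergence theorems of [1] from the recursions that define the algorithms. The two-tree criterion follows from writing one residual in two ways, as in (4). Finite termination follows from the pattern of zeros and ones in (7), which replaces the general theory of CG used by the earlier proofs. Neither argument uses the graph, so both apply to any tractable embedded subgraph.

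Proposition 1 does not characterize every convergent pair of splittings. For scalars $J=1$, $K_1=0$, and $K_2=2$, we have $S=0$ although $J+K_1-K_2<0$. The argument is also specific to two trees. For longer cycles, (5) holds with $Q$ replaced by $J+K_n+K_{n+1}$, but this matrix then varies with $n$ and the sum need not telescope.
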